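# Adam in the Feedback Loop: Instability for All Hyperparameters, and a Stable Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent tracking guarantees for Adam allow nonstationary and dependent data, but they assume bounded regressors or a uniformly smooth risk. In a feedback loop the size of the regressors is determined by the algorithm, and bounding it is the main problem. We study the self-tuning regulator whose parameters are estimated by Adam, for linear plants with Gaussian noise. For every first-order plant of dimension at least two, every initial estimate and every choice of Adam's four hyperparameters, the closed loop is unstable. All moments of the output grow faster than exponentially, and the time-averaged cost diverges almost surely. Projection onto a compact set does not repair this in general: for an open set of scalar fourth-order plants, the projected algorithm lets the output grow exponentially with positive probability. The cause is Adam's coordinatewise scaling. If all coordinates share one second moment, then for any dimension, order and momentum parameter the regulator can be tuned to be stable and arbitrarily close to optimal. This holds without projection for constant parameters, and with projection for slowly drifting ones. In particular, Adam itself can stabilize a first-order plant if and only if the plant is scalar.

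## I. Introduction

Adam [1] is the default optimizer in much of machine learning. It is also used in learning-based control, where each estimate determines an action and the action determines the next sample.

For a fixed objective, its theory is well developed. Reddi et al. [2] showed that, once the hyperparameters are chosen, one can construct a problem on which Adam fails; see also [3], [4]. Zhang et al. [5] stressed the order of these quantifiers. They proved that if the problem is fixed first, then a second-moment parameter $\beta_2$ close to one gives convergence to a neighborhood of the critical points. Dereich et al. [6] obtained a priori bounds for strongly convex problems.

For time-varying systems, Zheng, Jin and Guo [7] proved tracking and prediction bounds for projected Adam, and named feedback-driven data as an application. They assume that the regressors are uniformly bounded. The tracking bounds of Sahu et al. [8] assume a uniformly smooth conditional risk and sub-Gaussian gradient noise. In closed loop, such assumptions already contain the stability of the system. They leave open whether Adam stabilizes the system that generates its data.

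This is the classical question of adaptive control, going back to the self-tuning regulator of Åström and Wittenmark [9]. Stability and optimality were proved for the stochastic gradient algorithm by Goodwin, Ramadge and Caines [10], and for least squares by Guo and Chen [11]. Normalized gradient algorithms have also been analyzed for time-varying plants [12] and nonlinear plants [13]. We know of no corresponding theorem, positive or negative, for Adam.

Adam differs from these algorithms because it normalizes each coordinate separately, which relates it to sign descent [14]. When the signals grow quickly, it becomes a small perturbation of the sign-sign LMS algorithm, whatever its hyperparameters. Sign algorithms are known to fail on specially chosen external inputs [15]–[17], and our period-five pattern below is modelled on the periodic examples of that literature. In a regulator, however, no such input is supplied. The difficulty is to show that the loop produces a harmful sign pattern itself and then sustains it. Our contributions are as follows.

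1. *First,* Adam destabilizes every first-order plant of dimension $n\ge2$, for all hyperparameters (Theorem 1). The plant is fixed before the hyperparameters, so the remedy of [5] is not available in closed loop.

2. *Second,* the projected algorithm of [7] can fail as well, already for a single-input single-output plant (Theorem 2). The estimate is trapped near a corner of the admissible set while the output grows exponentially.

3. *Third,* sharing the second moment across coordinates gives stability and near-optimal regulation, for any momentum parameter and with no bound assumed on the signals (Theorem 3). Shared second moments are used in AdaGrad-Norm [18] and, blockwise, in Adam-mini [19]. What is new is the closed-loop guarantee.

Section II describes the system and the algorithms. Section III states the results, Section IV proves them, and Section V lists what remains open.

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix, with inner product $\langle\cdot,\cdot\rangle$. The operations $\odot$, $\oslash$ and $\sqrt{\cdot}$ act entrywise. The vector of ones is $\mathbf 1$, and $e_i$ is the $i$th unit vector. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The positive constants $c,C$ may change from line to line.

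## II. Problem formulation and algorithm

### A. Problem formulation

Consider a plant of dimension $n$ and order $p$,
$$
y_{k+1}=\theta_k\phi_k+u_k+w_{k+1},\qquad \phi_k=(y_k^{\mathrm T},\dots,y_{k-p+1}^{\mathrm T})^{\mathrm T},\qquad k\ge0. \tag{1}
$$
Here $y_k,u_k,w_k\in\mathbb R^n$ are the output, input and noise, and $\theta_k\in\mathbb R^{n\times np}$ is unknown.

**Assumption 1.** The sequences $\{\theta_k\}$ and $\{w_k\}$ are adapted to a filtration $\{\mathcal F_k\}$. The noise $w_{k+1}$ is independent of $\mathcal F_k$ and has law $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. All $\theta_k$ lie in a known closed convex set $D$, which may be the whole space. The initial data $\phi_0$, $\theta_0$ and $\hat\theta_0\in D$ are deterministic.

The goal is to regulate the output to zero. If $\theta_k$ were known, the input $-\theta_k\phi_k$ would attain the minimum variance $\operatorname{tr}\Sigma$. The self-tuning regulator uses $u_k=-\hat\theta_k\phi_k$, where $\hat\theta_k$ is the current estimate. The closed loop is then
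$$
y_{k+1}=z_k+w_{k+1},\qquad z_k\triangleq\tilde\theta_k\phi_k,\qquad \tilde\theta_k\triangleq\theta_k-\hat\theta_k. \tag{2}
$$

### B. The Adam algorithm

The negative gradient of the loss $\frac12\|y_{k+1}-u_k-\vartheta\phi_k\|^2$ at $\vartheta=\hat\theta_k$ is
$$
G_{k+1}=y_{k+1}\phi_k^{\mathrm T}.
$$
The hyperparameters are $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and $c_0>0$. We put
$$
\delta_1=1-\beta_1,\qquad \delta_2=1-\beta_2,\qquad \eta=\alpha\delta_1/\sqrt{\delta_2}.
$$

**Algorithm 1 (Adam).** Starting from $m_0=v_0=0$, compute
$$
\begin{aligned}
m_{k+1}&=\beta_1m_k+\delta_1G_{k+1}, & v_{k+1}&=\beta_2v_k+\delta_2\,G_{k+1}\odot G_{k+1},\\
s_{k+1}&=\sqrt{v_{k+1}}+c_0, & \hat\theta_{k+1}&=\Pi\bigl(\hat\theta_k+\alpha\,m_{k+1}\oslash s_{k+1}\bigr).
\end{aligned}
$$

Here $\Pi$ is the projection onto $D$ in the norm with entrywise weights $s_{k+1}$. This is the algorithm of [7], and as there we leave out the bias-correction factors. If $D$ is the whole space, there is no projection. If $D$ is a box, $\Pi$ clips each entry.

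**Algorithm 2 (shared second moment).** This is Algorithm 1 with the scalar recursion
$$
v_{k+1}=\beta_2v_k+\delta_2\|G_{k+1}\|^2 .
$$
Thus $s_{k+1}$ is a scalar and $\Pi$ is the Euclidean projection.

The two algorithms coincide when $n=p=1$. For constant $\theta_k$, the state $X_k=(\phi_k,\tilde\theta_k,m_k,v_k)$ is a time-homogeneous Markov chain.

## III. The main results

### A. Instability of Adam

**Theorem 1.** *Let Assumption 1 hold with $p=1$, $n\ge2$, $\theta_k\equiv\theta$ and $D=\mathbb R^{n\times n}$. Use Algorithm 1 with any hyperparameters and any initial data. Then there is a constant $C$ such that, for all large $k$,*
$$
\mathbb P\bigl(\|y_k\|\ge k^{k/4}\bigr)\ge e^{-Ck}. \tag{3}
$$
*Moreover, for every $q>0$, we have $\mathbb E\|y_k\|^q\ge k^{qk/5}$ for all large $k$, and*
$$
\lim_{T\to\infty}\frac1T\sum_{k=1}^T\|y_k\|^q=\infty\quad\text{a.s.} \tag{4}
$$

**Remark 1.** The theorem applies even if the plant is open-loop stable and $\hat\theta_0=\theta$. With no control at all, the moments would grow at most exponentially. If $\beta_1^2<\beta_2$, Adam's steps are bounded, so $\|\tilde\theta_k\|=O(k)$ and $\mathbb E\|y_k\|^q\le(Ck)^{qk}$. In that case $k\log k$ is the exact order of $\log\mathbb E\|y_k\|^q$.

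**Remark 2.** The mechanism is an attracting oscillation with sign pattern $(+,+,-,-)$, along which consecutive Adam steps nearly cancel. With a parameter error of size $R$, it lasts for order $R^3$ steps and multiplies the output by order $R$ at each step. The noise starts it with probability at least $e^{-CR^3}$. These bursts are rare and may be absent from a simulation, but they make the average cost infinite.

With projection, the failure can be permanent.

**Theorem 2.** *There is an absolute constant $L$ such that, for every choice of hyperparameters, there is a nonempty open set $\mathcal O\subset(0,L\max\{1,\eta\}^4)^4$ with the following property. Let Assumption 1 hold with $n=1$, $p=4$ and $\theta_k\equiv\theta$. Let $D$ be a compact box whose upper corner $d$ satisfies $d-\theta\in\mathcal O$. Then, for Algorithm 1 and any initial data,*
$$
\mathbb P\Bigl(\liminf_{k\to\infty}|y_k|^{1/k}\ge3\Bigr)>0 .
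$$
*Moreover, $\|X_k\|\to\infty$ a.s., and (4) holds for every $q>0$.*

**Remark 3.** Thus, on a fixed cube of side $L$, no hyperparameters with $\eta\le1$ stabilize all plants in the cube. In contrast to Theorem 1, the set of bad plants that we construct depends on $\eta$, and it shrinks as $\eta\to0$. Neither theorem contradicts [7]. They show that the bounded-regressor assumption made there cannot be replaced, in general, by a closed-loop stability theorem.

### B. Stability and near-optimality with a shared second moment

**Assumption 2.** We have $\|\theta_{k+1}-\theta_k\|\le\Delta$ a.s. for all $k$, and either $\Delta=0$ or $D$ is bounded. We put $\bar\Delta=\Delta(1+\operatorname{diam}D)$, with $\bar\Delta=0$ if $\Delta=0$.

**Theorem 3.** *Fix $n$, $p$, $\Sigma$, $\beta_1\in[0,1)$, $c_0>0$ and a tolerance $\chi>0$. There is $\bar\delta>0$ such that for each $\beta_2\in[1-\bar\delta,1)$ there is $\bar\nu>0$ with the following property. Suppose that Assumptions 1 and 2 hold and*
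$$
\alpha+\bar\Delta/\alpha\le\bar\nu .
$$
*Then Algorithm 2 gives, for any initial data,*
$$
\limsup_{k\to\infty}\mathbb E\|y_k\|^2\le\operatorname{tr}\Sigma+\chi,\qquad \limsup_{k\to\infty}\mathbb E\|\tilde\theta_k\|^2\le\chi,
$$
*and*
$$
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\bigl(\|y_k-w_k\|^2+\|\tilde\theta_k\|^2\bigr)\le\chi\quad\text{a.s.}
$$

**Remark 4.** The thresholds $\bar\delta$ and $\bar\nu$ do not depend on $\theta_k$, so the plant may be arbitrarily unstable. The momentum parameter need not be small. The required excitation is derived from the plant noise. We have not tried to optimize the thresholds.

Combining Theorem 1 with the case $n=p=1$ of Theorem 3 gives the critical dimension.

**Corollary 1.** *For a constant first-order plant under Assumption 1, some choice of hyperparameters makes unprojected Adam achieve $\sup_k\mathbb E\|y_k\|^2<\infty$ if and only if $n=1$.*

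## IV. Proofs of the main theorems

We begin with five lemmas. Lemma 1 describes Adam along rapidly growing signals. Lemmas 2 and 3 are used for Theorem 1, Lemma 4 for Theorem 2, and Lemma 5 for Theorem 3.

Fix one entry in Algorithm 1, and write $g_k,m_k,v_k,s_k$ for that entry of $G_k,m_k,v_k,s_k$. For $0<\tau\le\frac12$, call the entry *$\tau$-saturated at time $k$* if
$$
|m_k-\delta_1g_k|\le2\tau\delta_1|g_k|,\qquad v_k\le2\delta_2g_k^2,\qquad c_0\le\tau\sqrt{\delta_2}\,|g_k| .
$$

**Lemma 1.** *If an entry is $\tau$-saturated at time $k$ and $|g_k|\le\tau|g_{k+1}|$, then it is $\tau$-saturated at time $k+1$. Moreover, with an absolute implied constant,*
$$
\frac{\alpha m_{k+1}}{s_{k+1}}=\eta\Bigl(\operatorname{sgn}g_{k+1}+\beta_1\frac{g_k}{|g_{k+1}|}+O(\tau^2)\Bigr). \tag{5}
$$

*Proof.* The hypotheses give
$$
\begin{gathered}
|m_{k+1}-\delta_1g_{k+1}|\le|m_k|\le2\tau\delta_1|g_{k+1}|,\qquad |m_{k+1}-\delta_1(g_{k+1}+\beta_1g_k)|\le2\tau^2\delta_1|g_{k+1}|,\\
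\delta_2g_{k+1}^2\le v_{k+1}\le(1+2\tau^2)\delta_2g_{k+1}^2,\qquad c_0\le\tau^2\sqrt{\delta_2}\,|g_{k+1}| .
\end{gathered}
$$
Both claims follow. ∎

For the next two lemmas, assume the setting of Theorem 1. Put
$$
f=\mathbf 1-e_1,\qquad \Omega=e_1f^{\mathrm T}-fe_1^{\mathrm T},\qquad \mathcal P=\operatorname{span}\{e_1,f\}.
$$
The plane $\mathcal P$ consists of the vectors whose last $n-1$ entries are equal. Let $P$ be the orthogonal projector onto it. Let $B_0$ vanish on $\mathcal P^\perp$ and satisfy
$$
B_0e_1=-2e_1-f,\qquad B_0f=5e_1+2f .
$$
For large $R$, define $B(t)=R(B_0+t\Omega)$. In the basis $(e_1,f)$, its restriction to $\mathcal P$ is
$$
R\begin{pmatrix}-2&5+(n-1)t\\-1-t&2\end{pmatrix}.
$$
This matrix has trace zero for every $t$. Denoting its determinant by $\rho(t)^2$, we have
$$
B(t)^2=-\rho(t)^2P,\qquad \rho(0)=R,\qquad B(0)\mathbf 1=R(3e_1+f). \tag{6}
$$
Fix $\varepsilon_1\in(0,\frac12)$, depending only on $n$, such that whenever $|t|,\|\pi\|\le\varepsilon_1$, we have $\rho(t)^2\in[R^2/2,2R^2]$ and all entries of $B(t)(\mathbf 1+\pi)$ lie in $[R/2,4R]$.

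Let $\varepsilon_2\in(0,1]$ be a constant chosen below. Call the loop *locked at time $k$* if all entries are $R^{-3/2}$-saturated and
$$
\begin{gathered}
y_k=\lambda(\mathbf 1+\pi),\qquad \pi\perp\mathbf 1,\qquad \|\pi\|\le\varepsilon_1,\qquad |\lambda|\ge R,\qquad \|y_{k-1}\|\le R^{-3/4}|\lambda|,\\
\tilde\theta_k=B(t)+E,\qquad |t|\le\varepsilon_1,\qquad \|E\|\le\varepsilon_2 .
\end{gathered}
$$

**Lemma 2.** *There are $\varepsilon_2,c_1>0$ such that the following holds for all large $R$. Suppose that the loop is locked at time $N$ with $t=0$ and $\|E\|\le\varepsilon_2/2$. If $0\le \ell\le c_1R^3$ and $\|w_{N+1}\|,\dots,\|w_{N+\ell}\|\le1$, then $\|y_{N+\ell}\|\ge(R/4)^{\ell}$.*

*Proof.* Implied constants depend only on $n$ and $\eta$. Suppose that the loop is locked at time $k$ and that the next two noise vectors have norm at most one. Write $B=B(t)$ and $\rho=\rho(t)$.

*Step 1: the output keeps its shape.* We have
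$$
y_{k+1}=\lambda\bigl[(B+E)(\mathbf 1+\pi)+O(R^{-1})\bigr].
$$
Its entries have the sign of $\lambda$ and size $\asymp R|\lambda|$. Hence $G_{k+1}$ has positive entries, and the entrywise ratios of $G_k$ to $G_{k+1}$ are $O(R^{-7/4})$. By Lemma 1,
$$
\tilde\theta_{k+1}=B+E-\eta\mathbf 1\mathbf 1^{\mathrm T}+O(R^{-3/2}).
$$
Using (6), we obtain
$$
y_{k+2}=-\lambda\rho^2\bigl[(1+\gamma)\mathbf 1+P\pi+\zeta\bigr],
$$
where
$$
\gamma=\frac{\eta\,\mathbf 1^{\mathrm T}B(\mathbf 1+\pi)}{\rho^2}\asymp\frac1R,\qquad \|\zeta\|\le\frac{C(R\varepsilon_2+1)}{R^2}.
$$
Choose $\varepsilon_2$ small, and then $R$ large, so that $\|\zeta\|\le\gamma\varepsilon_1/4$. Since $P\pi\perp\mathbf 1$, we can write $y_{k+2}=\lambda'(\mathbf 1+\pi')$ with $\pi'\perp\mathbf 1$ and
$$
\|\pi'\|\le\varepsilon_1\frac{1+\gamma/4}{1+3\gamma/4}\le\varepsilon_1,\qquad \frac{R^2}{2}\le-\frac{\lambda'}{\lambda}\le CR^2 .
$$
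In particular $\|y_{k+1}\|\le R^{-3/4}|\lambda'|$. The entries of $G_{k+2}$ are negative, and the ratios of $G_{k+1}$ to $G_{k+2}$ are $O(R^{-2})$. By Lemma 1, all entries remain saturated and
$$
\tilde\theta_{k+2}=\tilde\theta_k+O(R^{-3/2}). \tag{7}
$$
So the loop is locked at time $k+2$, provided that $t$ and $E$ stay within their bounds.

*Step 2: $t$ and $E$ move by $O(R^{-3})$.* Suppose that Step 1 also applied at time $k-2$. Let $h_l$ be the vector with entries $|y_{l,i}/y_{l+1,i}|$. For $l=k-1,k,k+1$ these entries are $\asymp R^{-1}$. The entries of $G_k,G_{k+1},G_{k+2}$ have signs $-,+,-$, so two applications of (5) give
$$
\tilde\theta_{k+2}-\tilde\theta_k=\eta\beta_1\bigl(h_kh_{k-1}^{\mathrm T}-h_{k+1}h_k^{\mathrm T}\bigr)+O(R^{-3}). \tag{8}
$$

For $k-2\le l\le k+1$ we have $\tilde\theta_l=B+O(1)$. Thus $y_{l+1}=By_l+O(\|y_l\|)$, and all entries of $y_{l+1}$ have size $\asymp R\|y_l\|$. It follows that $y_{k-1},\dots,y_{k+2}$ are within relative distance $O(R^{-1})$ of $\mathcal P$. Therefore $h_k$ and $h_{k+1}$ are within distance $O(R^{-2})$ of $\mathcal P$.

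By (6), it also follows that $y_{l+2}=-\rho^2y_l+O(R\|y_l\|)$ for $l=k-1,k$. Hence all entries of $h_{k-1}\odot h_k$ and $h_k\odot h_{k+1}$ equal $\rho^{-2}(1+O(R^{-1}))$. Consequently $h_{k-1}=h_{k+1}+O(R^{-2})$.

Up to $O(R^{-3})$, the bracket in (8) is thus $ab^{\mathrm T}-ba^{\mathrm T}$, with $a,b\in\mathcal P$ of size $O(R^{-1})$. Such a matrix is an $O(R^{-2})$ multiple of $\Omega$. Since $B(t)=R(B_0+t\Omega)$, we can write $\tilde\theta_{k+2}=B(t')+E'$ with
$$
|t'-t|+\|E'-E\|=O(R^{-3}).
$$

For the first pair of steps after time $N$, absorb (7) into $E$. For all later pairs, use Step 2. If $c_1$ is small, the loop stays locked at the times $N+2j\le N+\ell$. The growth estimates of Step 1 give the claim. ∎

**Lemma 3.** *Let $\mathcal K$ be a bounded set of states. There is $C$ such that, for all large $R$, there is an integer $N\le CR$ with the following property. From any $X_0\in\mathcal K$, with probability at least $e^{-CR^3}$, the loop is locked at time $N$ with $t=0$ and $\|E\|\le\varepsilon_2/2$.*

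*Proof.* Constants may depend on $\mathcal K$, $n$, $\Sigma$ and the hyperparameters. Given $X_0$, the later states are functions of the output sequence. We design an output sequence $\bar y_1,\dots,\bar y_N$ and then estimate the probability of staying close to it.

Start with $\bar y_1=0$ and continue with $M$ rounds. In each round, for every pair $(i,j)$, use the three outputs
$$
e_j,\qquad \xi_{ij}e_i,\qquad 0,
$$
where $\xi_{ij}\in[-1,1]$ is the same in all rounds. End with $\bar y_{N-1}=-R^{1/2}\mathbf 1$ and $\bar y_N=R^{3/2}\mathbf 1$. Thus $N=3n^2M+3$.

Entry $(i,j)$ of the gradient equals $\xi_{ij}$ once per round, equals $-R^2$ at time $N$, and vanishes otherwise. So entry $(i,j)$ of $\hat\theta_N-\hat\theta_0$ is a continuous function of $\xi_{ij}$ alone.

Before time $N$, the moments are bounded and the entries of $s_k$ lie in $[c_0,C]$. The first moment of the entry is a geometrically decaying initial term plus a nonnegative multiple of $\xi_{ij}$. That multiple is at least $\delta_1$ once per round. The step at time $N$ is bounded. Hence the function is at least $cM-C$ at $\xi_{ij}=1$, and at most $-cM+C$ at $\xi_{ij}=-1$. With $M=\lceil CR\rceil$, the intermediate value theorem gives numbers $\xi_{ij}$ for which $\tilde\theta_N=B(0)$.

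Now suppose that $\|y_k-\bar y_k\|\le R^{-5}$ for $1\le k\le N$. Each gradient changes by $O(R^{-7/2})$. The entries of $m_k$ and $\sqrt{v_k}$ are 1-Lipschitz functions of the gradient sequence in the supremum norm. Also $m_k=O(R^2)$ and $s_k\ge c_0$ entrywise. Each step therefore changes by $O(R^{-3/2})$, and
$$
\tilde\theta_N=B(0)+O(R^{-1/2}).
$$
Since $m_{N-1},v_{N-1}=O(1)$ and the entries of $G_N$ have size $\asymp R^2$, all entries are $R^{-3/2}$-saturated at time $N$. The conditions on $y_N$ and $y_{N-1}$ hold by construction.

Along these paths $\|\tilde\theta_k\|\le CR$. To stay close to the design, each noise vector must fall in a ball of radius $R^{-5}$. Its center has norm at most $CR$, or at most $CR^{3/2}$ at the last step. The probability is at least
$$
\bigl(cR^{-5n}e^{-CR^2}\bigr)^Ne^{-CR^3},
$$
which is at least $e^{-CR^3}$ after enlarging $C$. ∎

For Theorem 2, index $\mathbb R^5$ by the residues $0,\dots,4$ modulo five. Let $\mathcal H$ be the subspace of vectors with zero sum. Let $(Zx)_l=x_{l-1}$ and $\Lambda=\operatorname{diag}(1,2,1,0,0)$. For $o\in\mathbb R^4$, define on $\mathcal H$ the operator
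$$
K(o)=(I-Z)\Bigl(Z\Lambda+\sum_{i=1}^4o_iZ^i\Bigr).
$$

**Lemma 4.** *There are $o^*\in\mathbb R^4$ and $x^*\in\mathcal H$ such that $x^*_0<0$, $x^*_1,\dots,x^*_4>0$ and $K(o^*)x^*=0$, and the other three eigenvalues of $K(o^*)$ have negative real parts.*

*Proof.* For $o^\circ=\frac15(-2,6,4,2)$ we have $(I-Z)\sum_io^\circ_iZ^i=2Z^2$ on $\mathcal H$. Thus
$$
K(o^\circ)x=(2x_3,\ x_0+2x_4,\ x_0+2x_1,\ x_2,\ x_2).
$$
As a map on $\mathbb R^5$, the right side has characteristic polynomial
$$
\lambda^5-6\lambda^2-4\lambda=\lambda(\lambda-2)(\lambda^3+2\lambda^2+4\lambda+2).
$$
This map doubles the sum of the entries, so restricting to $\mathcal H$ removes the eigenvalue $2$. The cubic is Hurwitz, because its coefficients are positive and $2\cdot4>2$. The kernel is spanned by $x^\circ=(-2,1,0,0,1)$.

The Fourier coefficients of $x^\circ$ are $\omega+\omega^{-1}-2$, which are nonzero at the fifth roots of unity $\omega\ne1$. Hence $o\mapsto K(o)x$ is an affine bijection from $\mathbb R^4$ onto $\mathcal H$ for all $x\in\mathcal H$ near $x^\circ$. Its zero depends continuously on $x$. Take $x^*=x^\circ+t(-2,0,1,1,0)$ with small $t>0$, and let $o^*$ be this zero. Continuity of the eigenvalues finishes the proof. ∎

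We turn to Algorithm 2, under Assumptions 1 and 2. Suppose that
$$
b\triangleq\sqrt{\beta_2}\ge\frac{1+\beta_1}2,\qquad \nu\triangleq\alpha+\frac{\bar\Delta}\alpha\le1. \tag{9}
$$
Put $\sigma_k=1/s_k$ and $\omega_k=(w_k^{\mathrm T},\dots,w_{k-p+1}^{\mathrm T})^{\mathrm T}$. For a level $M\ge1$, define
$$
\xi_{l+1}=z_l^{\mathrm T}w_{l+1}\,1_{\{\|z_l\|\le2M,\ \|w_{l+1}\|\le M\}},\qquad \psi_{l+1}=\|w_{l+1}\|^2\,1_{\{\|w_{l+1}\|>M\}} .
$$
By symmetry of the noise, $\{\xi_l\}$ is a martingale difference sequence. It is bounded by $2M^2$.

In Lemma 5 and the proof of Theorem 3, the constants $c,C,c_2,c_3,\gamma_0$ depend only on $n,p,\Sigma,\beta_1,c_0$. The constants $C'$ may also depend on $M$, $\gamma$ and $\beta_2$. None of them depends on $\alpha$, $\Delta$, $D$ or the initial data.

**Lemma 5.** *There is a martingale difference sequence $\{\mu_l\}$ with $|\mu_l|\le p$ such that the following holds. For $0<\gamma\le\gamma_0\le1$, let*
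$$
H_k=\frac{\|\tilde\theta_k\|^2}{\alpha}+\frac{\gamma}{\sqrt{\delta_2}}\log s_k .
$$
*Then, for all $k>j\ge p$,*
$$
H_k-H_j\le\sum_{l=j}^{k-1}Y_{l+1}+C'(1+\|\tilde\theta_j\|)+C\gamma\|\omega_j\|^2, \tag{10}
$$
*where*
$$
\begin{aligned}
Y_{l+1}&=\sigma_l\bigl(N_{l+1}-c_2\min\{\|\tilde\theta_l\|^2,1\}\bigr)-\tfrac12\gamma\sqrt{\delta_2}+C'\nu,\\
N_{l+1}&=4\psi_{l+1}-2\xi_{l+1}-c_3\mu_{l+1}+C\gamma(1+\|w_{l+1}\|^2)+CM^2\delta_2 .
\end{aligned}
$$
*In addition, for $k\ge p$,*
$$
\|\phi_k\|^2\le C'(1+\|\tilde\theta_k\|)s_k+\|\omega_k\|^2. \tag{11}
$$

*Proof.* Unmarked sums run over $j\le l<k$. By (9), $b\ge\frac12$ and $\varrho\triangleq\beta_1/b\le1-\delta_1/2$. The recursions give
$$
\sigma_{l+1}\le\frac{\sigma_l}{b},\qquad \sigma_l\|G_l\|\le\frac1{\sqrt{\delta_2}},\qquad \sigma_l\|m_l\|\le\frac2{\sqrt{\delta_2}},\qquad \|\tilde\theta_{l+1}-\tilde\theta_l\|\le C'\nu. \tag{12}
$$
Since $\|y_{l+1}\|^2=\langle\tilde\theta_l,G_{l+1}\rangle+y_{l+1}^{\mathrm T}w_{l+1}$, we have
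$$
\|y_{l+1}\|^2\le2\|\tilde\theta_l\|\|G_{l+1}\|+\|w_{l+1}\|^2 .
$$
Together with (12), this proves (11).

The sequence $\sigma_l$ lies in $(0,1/c_0]$ and increases by at most $2\delta_2\sigma_l$ in one step. Its total variation therefore satisfies
$$
\sum|\sigma_{l+1}-\sigma_l|\le CW,\qquad W\triangleq1+\delta_2\sum\sigma_l. \tag{13}
$$

*Step 1: the parameter error.* The projection is nonexpansive and $\theta_i\in D$. The drift changes the squared error by at most $2\bar\Delta$. Hence
$$
\alpha^{-1}\bigl(\|\tilde\theta_{i+1}\|^2-\|\tilde\theta_i\|^2\bigr)\le-2\sigma_{i+1}\langle\tilde\theta_i,m_{i+1}\rangle+C'\nu .
$$
Insert $m_{i+1}=\beta_1^{i+1-j}m_j+\delta_1\sum_{l=j}^i\beta_1^{i-l}G_{l+1}$ and sum over $j\le i<k$. By (12), the terms containing $m_j$ total at most $C'(1+\|\tilde\theta_j\|)$. In the term containing $G_{l+1}$, replacing $\tilde\theta_i$ by $\tilde\theta_l$ costs at most $C'\nu(i-l)\varrho^{i-l}$. Since $\langle\tilde\theta_l,G_{l+1}\rangle=z_l^{\mathrm T}y_{l+1}$, we get
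$$
\alpha^{-1}\bigl(\|\tilde\theta_k\|^2-\|\tilde\theta_j\|^2\bigr)\le-2\sum\tau_l\,z_l^{\mathrm T}y_{l+1}+C'\bigl(1+\|\tilde\theta_j\|+\nu(k-j)\bigr),
$$
where $\tau_l=\delta_1\sum_{i=l}^{k-1}\beta_1^{i-l}\sigma_{i+1}$. These weights satisfy
$$
\delta_1\sigma_{l+1}\le\tau_l\le4\sigma_l,\qquad |\tau_l-\sigma_l|\le\sum_{i=l}^{k-1}\beta_1^{i-l}|\sigma_{i+1}-\sigma_i|+\frac{\beta_1^{k-l}}{c_0}.
$$
So $\sum|\tau_l-\sigma_l|\le CW$ by (13). Checking the cases in the definition of $\xi_{l+1}$ gives
$$
2z_l^{\mathrm T}y_{l+1}\ge\|z_l\|^2+2\xi_{l+1}-\psi_{l+1}.
$$
With $A\triangleq\sum\sigma_{l+1}\|z_l\|^2$, we conclude that
$$
\frac{\|\tilde\theta_k\|^2-\|\tilde\theta_j\|^2}{\alpha}\le-\delta_1A+\sum\sigma_l(4\psi_{l+1}-2\xi_{l+1})+CM^2W+C'\bigl(1+\|\tilde\theta_j\|+\nu(k-j)\bigr). \tag{14}
$$

*Step 2: the second moment.* Let $s'=c_0+b\sqrt{v_l}$. Then $s'\ge s_l/2$ and
$$
s'\le s_{l+1}\le s'+\sqrt{\delta_2}\,\|y_{l+1}\|\|\phi_l\| .
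$$
Since $\log x\le(x-1)/\sqrt x$ for $x\ge1$,
$$
\log\frac{s_{l+1}}{s'}\le\frac{\sqrt{\delta_2}\,\|y_{l+1}\|\|\phi_l\|}{\sqrt{s_{l+1}s'}}\le\sqrt{\delta_2}\bigl(\sigma_{l+1}\|y_{l+1}\|^2+\sigma_l\|\phi_l\|^2\bigr).
$$
Also,
$$
\log\frac{s'}{s_l}\le-(1-b)(1-c_0\sigma_l)\le-\frac{\delta_2}2+c_0\delta_2\sigma_l .
$$
By (12), $\sum\sigma_l\|\phi_l\|^2\le C\sum\sigma_{l+1}\|y_{l+1}\|^2+C\sigma_j\|\phi_j\|^2$. Summing and using (2), we find
$$
\log\frac{s_k}{s_j}\le C\sqrt{\delta_2}\Bigl(A+\sum\sigma_l(1+\|w_{l+1}\|^2)+\sigma_j\|\phi_j\|^2\Bigr)-\frac{\delta_2}2(k-j). \tag{15}
$$

*Step 3: excitation.* Define
$$
F_l=\frac{\|\tilde\theta_l\omega_{l+p}\|^2}{(1+\|\tilde\theta_l\|)^2}\,1_{\{\|\omega_{l+p}\|\le1\}}\in[0,1].
$$
The vector $\omega_{l+p}$ is nondegenerate Gaussian and independent of $\mathcal F_l$. Hence
$$
\mathbb E[F_l\mid\mathcal F_l]\ge c\min\{\|\tilde\theta_l\|^2,1\}.
$$
Write $\phi_{l+p}=\omega_{l+p}+\zeta$, where $\zeta$ stacks $z_{l+p-1},\dots,z_l$. Then
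$$
\tilde\theta_l\omega_{l+p}=z_{l+p}-\tilde\theta_l\zeta-(\tilde\theta_{l+p}-\tilde\theta_l)\phi_{l+p}.
$$
This implies
$$
F_l\le C\sum_{i=l}^{l+p}\min\{\|z_i\|^2,1\}+C'\nu .
$$
Indeed, the bound is trivial if some $\|z_i\|>1$ or if $\|\omega_{l+p}\|>1$, and otherwise $\|\phi_{l+p}\|\le C$.

Let $d_{l,i}=\mathbb E[F_l\mid\mathcal F_{i+1}]-\mathbb E[F_l\mid\mathcal F_i]$, so that $F_l=\mathbb E[F_l\mid\mathcal F_l]+\sum_{i=l}^{l+p-1}d_{l,i}$. For $i\ge p$, put $\mu_{i+1}=\sum_{l=i+1-p}^{i}d_{l,i}$.

Multiply the upper bound on $F_l$ by $\sigma_l$, insert this decomposition, and sum. Replace $\sigma_l$ by $\sigma_i$ in front of $d_{l,i}$, and by $\sigma_{i+1}$ in front of $\min\{\|z_i\|^2,1\}$. These factors are bounded by one, so by (13) the replacements cost at most $CW$. The $O(p^2)$ unmatched terms at the two ends cost at most $C$. Thus
$$
\sum\sigma_l\bigl(c\min\{\|\tilde\theta_l\|^2,1\}+\mu_{l+1}\bigr)\le CA+CW+C'\nu(k-j). \tag{16}
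$$

Add $\gamma/\sqrt{\delta_2}$ times (15) to (14). For small $\gamma_0$, the coefficient of $A$ is at most $-\delta_1/2$. Bound $A$ from below by (16), and bound $\sigma_j\|\phi_j\|^2$ by (11). This gives (10). ∎

The first two proofs below use one more estimate. For $0<q\le1$, subadditivity of powers and the bound $\|G_{k+1}\|^{q/2}\le\|y_{k+1}\|^q+\|\phi_k\|^q$ give
$$
\sum_{k=1}^T\bigl(\|\phi_k\|^q+\|m_k\|^{q/2}+\|v_k\|^{q/4}\bigr)\le C\Bigl(1+\sum_{k=1}^T\|y_k\|^q\Bigr), \tag{17}
$$
with a deterministic $C$ independent of $T$. By Jensen's inequality, it suffices to prove (4) for such $q$.

***Proof of Theorem 1.*** Given a large $k$, take $R=(k/c_1)^{1/3}$. Intersect the event of Lemma 3 with the event that $\|w_l\|\le1$ for $N<l\le k$. The intersection has probability at least $e^{-Ck}$. On it, Lemma 2 and $N=O(k^{1/3})$ give
$$
\|y_k\|\ge(R/4)^{k-N}\ge k^{k/4}.
$$
This proves (3), uniformly over initial states in any bounded set. The moment bound follows.

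For (4), we use the following fact. If $\ell$ is fixed and $\mathcal E_k\in\mathcal F_{k+\ell}$ are events, then
$$
\frac1T\sum_{k=1}^T\bigl(1_{\mathcal E_k}-\mathbb P(\mathcal E_k\mid\mathcal F_k)\bigr)\to0\quad\text{a.s.} \tag{18}
$$
This is the martingale strong law, applied to each residue class modulo $\ell$.

Fix an integer $\Gamma$, and consider the event that $\sum_{k\le T}\|y_k\|^q\le\Gamma T$ for infinitely many $T$. We show that it is null. Below, $T$ tends to infinity through these values.

By (17), there is a deterministic $b_1$ such that the events
$$
\mathcal A_k=\{\|y_k\|,\|y_{k+1}\|,\|y_{k+2}\|,\|m_k\|,\|v_k\|\le b_1\}
$$
occur for at least $3T/4$ indices $k\le T$, for large $T$. On $\mathcal A_k$ the step $\tilde\theta_{k+1}-\tilde\theta_k$ is bounded, and so
$$
\|\tilde\theta_k(z_k+w_{k+1})+w_{k+2}\|\le C .
$$
Given $\mathcal F_k$, this vector is Gaussian, and one of its entries has variance at least $c\|\tilde\theta_k\|^2$. Hence there is $b_2$ such that $\mathbb P(\mathcal A_k\mid\mathcal F_k)\le\frac14$ whenever $\|\tilde\theta_k\|>b_2$.

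By (18), the events $\mathcal A_k\cap\{\|\tilde\theta_k\|>b_2\}$ occur at most $T/4+o(T)$ times. So $X_k$ lies in a fixed bounded set $\mathcal K$ for at least $T/2-o(T)$ indices $k\le T$.

Now fix a large $\ell$, and apply (18) to $\mathcal E_k=\{X_k\in\mathcal K,\ \|y_{k+\ell}\|\ge\ell^{\ell/4}\}$. By the Markov property and the uniform version of (3), these events occur at least $\frac12e^{-C\ell}T-o(T)$ times. Therefore
$$
\Gamma\ge\tfrac12e^{-C\ell}\ell^{q\ell/4},
$$
where $C$ does not depend on $\ell$. This is false for large $\ell$. The event is thus null for every $\Gamma$, which proves (4). ∎

***Proof of Theorem 2.*** Take $o^*$ and $x^*$ from Lemma 4, and write $K=K(o^*)$. Split $\mathcal H=\mathbb Rx^*\oplus\mathcal H'$ into $K$-invariant subspaces. Since $K$ is Hurwitz on $\mathcal H'$, there is a norm $|\cdot|_*$ on $\mathcal H'$ such that
$$
|(I+\varepsilon K)h|_*\le(1-c\varepsilon)|h|_*
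$$
for all small $\varepsilon>0$. Choose $\varepsilon_3>0$ such that, when $|h|_*\le\varepsilon_3$, each entry of $x^*+h$ is between $\frac12$ and $2$ times the corresponding entry of $x^*$.

Let $\rho_0\ge4$ be a large absolute constant. Put $\rho=\rho_0\max\{1,\eta\}$ and $\varepsilon=\eta/\rho\le1/\rho_0$, and define
$$
\mathcal O=\bigl\{\bigl(\rho^i(1-\varepsilon o_i)\bigr)_{i=1}^4:\ \|o-o^*\|<1/\rho_0\bigr\}\subset(\rho/2,\,2\rho^4)^4 .
$$
We may thus take $L=2\rho_0^4$. In Steps 1 and 2, implied constants are absolute and do not depend on $\rho_0$.

Let $x_k=\rho^{-k}y_k$, and let $r_k=d-\hat\theta_k$, which has nonnegative entries. With $S_k=x_k+\dots+x_{k-4}$, equation (2) becomes
$$
S_{k+1}=\sum_{i=1}^4\bigl(\varepsilon o_i+\rho^{-i}r_{k,i}\bigr)x_{k+1-i}+\rho^{-k-1}w_{k+1}. \tag{19}
$$

*Step 1: the sign pattern pushes the estimate into the corner.* Suppose that $y_k$ is negative when $5\mid k$ and positive otherwise. In one period $5j\le k\le5j+4$, the gradient entry $y_ky_{k-i}$ is negative for $k\equiv0,i\pmod 5$, and positive at the other three times. Suppose also that Lemma 1 applies with $\tau=1/\rho$, so that each unprojected step has size $\eta(1+O(1/\rho))$.

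In each update, $r_{k,i}$ is reduced by the step and clipped at zero. Clipping at the lower face can only reduce it further. Within the period it therefore exceeds its starting value by at most $3\eta$, and at the end
$$
r_{5j+4,i}\le\max\{r_{5j-1,i}-\eta/2,\ 3\eta\},\qquad r_{5j+4,1}\le\max\{r_{5j-1,1}-\eta/2,\ 0\}. \tag{20}
$$
The second bound uses that the signs for $i=1$ come in the order $-,-,+,+,+$. The sides of $D$ are longer than $\rho/2>6\eta$. So if $r_{5j-1,1}=0$, then
$$
(r_{5j,1},\dots,r_{5j+4,1})=\eta\,(1,2,1,0,0)+O(\eta/\rho). \tag{21}
$$

*Step 2: the fluctuation (21) sustains the pattern.* Let $\xi_j\in\mathcal H$ have the entries $x_{5j-4},\dots,x_{5j-1}$ in positions $1,\dots,4$. Call the loop *trapped at stage $j$* if the following three conditions hold.

- (a) $\xi_j=a(x^*+h)$, with $h\in\mathcal H'$, $|h|_*\le\varepsilon_3$ and $a\ge2^{-j}\rho_0/\varepsilon$. Also $|x_{5j-5}|\le4a|x_0^*|$.
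- (b) $r_{5j-1,1}=0$, and $r_{5j-1,i}\le3\eta$ for all $i$.
- (c) All four entries are $(1/\rho)$-saturated at time $5j-1$.

We claim that if $|w_k|\le2^k$ for $5j\le k\le5j+4$, then the loop is also trapped at stage $j+1$.

The noise term in (19) is at most $2^{-j}\le\varepsilon a/\rho_0$. We proceed through the period one step at a time. As long as $r_{k,i}\le6\eta$, equation (19) gives $S_{k+1}=O(\varepsilon a)$. The new value $x_{k+1}$ is then within $O(\varepsilon a)$ of the corresponding entry of $\xi_j$. It therefore has the required sign and size $\asymp a$. The ratios of consecutive gradient entries are $O(\rho^{-2})$, so Lemma 1 applies and $r_{k+1,i}\le6\eta$. Thus Step 1 is valid throughout the period, and (b) and (c) hold at the next stage.

Now insert (21) into (19). For $l=0,\dots,4$,
$$
S_{5j+l}=\varepsilon\Bigl[\Bigl(Z\Lambda+\sum_io_i^*Z^i\Bigr)\xi_j\Bigr]_l+O(\varepsilon a/\rho_0).
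$$
The error collects the noise, the difference $o-o^*$, the terms $r_{k,i}$ with $i\ge2$, the error in (21), and terms of size $O(\varepsilon^2a)$. Since $x_k-x_{k-5}=S_k-S_{k-1}$, we obtain
$$
\xi_{j+1}=(I+\varepsilon K)\xi_j+O(\varepsilon a/\rho_0).
$$
This holds directly in positions $1,\dots,4$, and in position $0$ because $\xi_{j+1}$ and $(I+\varepsilon K)\xi_j$ both lie in $\mathcal H$. Hence $\xi_{j+1}=a'(x^*+h')$, where
$$
a'=a\bigl(1+O(\varepsilon/\rho_0)\bigr),\qquad |h'|_*\le(1-c\varepsilon)\varepsilon_3+O(\varepsilon/\rho_0).
$$
For large $\rho_0$ this gives (a), and the claim follows.

If the loop stays trapped, then $|y_k|\ge c\,2^{-k/5}\rho^k$. So the event $\mathcal B=\{\liminf_k|y_k|^{1/k}\ge3\}$ occurs.

*Step 3: the trap is reachable.* Let $X_0$ lie in a bounded set $\mathcal K$, and put $j_0=3+\lceil2\operatorname{diam}D/\eta\rceil$. For a large constant $Y$, consider the event
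$$
|y_k-Y\rho^kx^*_{k\bmod5}|\le1,\qquad 1\le k<5j_0 .
$$
Its probability is bounded below on $\mathcal K$, because $\tilde\theta_k$ is bounded and the noise density is positive and continuous.

On this event, entry $i$ of the gradient is $O(Y)$ up to time $i$, and has size $\asymp Y^2$ at time $i+1$. For large $Y$, it is saturated at that time, and it stays saturated by Lemma 1. By (20), condition (b) holds at stage $j_0$. Condition (a) holds for large $Y$.

The event that $|w_k|\le2^k$ for all $k\ge5j_0$ is independent of the past and has positive probability. Therefore
$$
\inf_{X_0\in\mathcal K}\mathbb P(\mathcal B)>0 .
$$

The event $\mathcal B$ is invariant under time shifts, and $\mathbb P(\mathcal B\mid\mathcal F_k)\to1_{\mathcal B}$ a.s. So, outside $\mathcal B$, the chain a.s. visits each bounded set only finitely often. The same is true on $\mathcal B$. Thus $\|X_k\|\to\infty$ a.s. Since $\tilde\theta_k$ is bounded, (17) gives (4). ∎

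***Proof of Theorem 3.*** We apply an exponential drift argument, in the manner of Hajek [20], to Lemma 5. Choose $\varepsilon\in(0,1)$ with
$$
4p\varepsilon^2\le\tfrac12,\qquad 8\varepsilon^2(1+p\operatorname{tr}\Sigma)\le\chi/2 .
$$
Then choose $M$ large and $\gamma\le\gamma_0$ small, so that
$$
\mathbb E[N_{l+1}\mid\mathcal F_l]\le c_2\varepsilon^2/4+CM^2\delta_2 .
$$

Put $\lambda=2\sqrt{\delta_2}/\gamma$. We have $|N_{l+1}|\le CM^2(1+\|w_{l+1}\|^2)$ and $e^x\le1+x+x^2e^{|x|}$. Hence there is $\bar\delta$ such that, for $\delta_2\le\bar\delta$,
$$
\mathbb E[e^{tN_{l+1}}\mid\mathcal F_l]\le e^{tc_2\varepsilon^2},\qquad 0\le t\le2\lambda/c_0 .
$$
Reduce $\bar\delta$ so that the first condition in (9) holds and $\mathbb E\exp(4\lambda C\gamma\|\omega_p\|^2)<\infty$, with $C$ as in (10). Taking $t=i\lambda\sigma_l$ for $i=1,2$, we get
$$
\mathbb E[e^{i\lambda Y_{l+1}}\mid\mathcal F_l]\le\exp\Bigl(i\lambda\Bigl[c_2\sigma_l\bigl(\varepsilon^2-\min\{\|\tilde\theta_l\|^2,1\}\bigr)-\tfrac12\gamma\sqrt{\delta_2}+C'\nu\Bigr]\Bigr). \tag{22}
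$$

Now fix $\beta_2$. Choose $\bar\nu\le1$ and $\bar s$ so that $C'\bar\nu$ and $c_2/\bar s$ are both at most $\gamma\sqrt{\delta_2}/8$. Call a time $l>p$ *regular* if $\|\tilde\theta_l\|\le\varepsilon$ and $s_l\le\bar s$. The right side of (22) is always at most $C'$. At nonregular times $l>p$, it is at most $e^{-\delta_2/2}$.

Define
$$
V_k=e^{\lambda(H_k-\varepsilon^2/\alpha)}=s_k^2\exp\bigl(\lambda(\|\tilde\theta_k\|^2-\varepsilon^2)/\alpha\bigr).
$$
By (10), for $k>j\ge p$,
$$
V_k\le\Gamma_j\exp\Bigl(\lambda\sum_{l=j}^{k-1}Y_{l+1}\Bigr),\qquad \Gamma_j\triangleq V_j\exp\bigl(\lambda C'(1+\|\tilde\theta_j\|)+\lambda C\gamma\|\omega_j\|^2\bigr). \tag{23}
$$
At a regular time, $\Gamma_j\le\bar\Gamma_j\triangleq C'\exp(\lambda C\gamma\|\omega_j\|^2)$. Also $\mathbb E\Gamma_p^2<\infty$, because $\tilde\theta_p$ is bounded and $s_p$ has all moments.

Let $U_p=\Gamma_p$, and define
$$
U_{k+1}=\begin{cases}e^{\lambda Y_{k+1}}\bar\Gamma_k,&\text{if $k$ is regular},\\ e^{\lambda Y_{k+1}}U_k,&\text{otherwise}.\end{cases}
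$$
Apply (23) with $j$ equal to the last regular time before $k$, or with $j=p$ if there is none. This gives $V_k\le U_k$. By (22), for $k>p$ and $i=1,2$,
$$
\mathbb E[U_{k+1}^i\mid\mathcal F_k]\le e^{-\delta_2/2}U_k^i+C'\bar\Gamma_k^i .
$$
The case $i=2$ shows that $\sup_k\mathbb EU_k^2<\infty$. The martingale strong law therefore applies to $U_{k+1}-\mathbb E[U_{k+1}\mid\mathcal F_k]$. The sequence $\bar\Gamma_k$ is stationary, integrable and finitely dependent. The case $i=1$ now gives
$$
\limsup_{k\to\infty}\mathbb EU_k\le C',\qquad \limsup_{T\to\infty}\frac1T\sum_{k=p}^TU_k\le C'\quad\text{a.s.} \tag{24}
$$
This constant is independent of $\alpha$.

On the event $\|\tilde\theta_k\|^2>2\varepsilon^2$, we have $U_k^{1/2}\ge s_k\exp(\lambda\|\tilde\theta_k\|^2/(4\alpha))$. On this event, (11) gives
$$
\|z_k\|^2+\|\tilde\theta_k\|^2\le C'(1+\|\tilde\theta_k\|)^3s_k(1+\|\omega_k\|^2)\le\kappa_\alpha\bigl(U_k+(1+\|\omega_k\|^2)^2\bigr),
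$$
where
$$
\kappa_\alpha=C'\sup_{x\ge\varepsilon}(1+x)^3e^{-\lambda x^2/(4\alpha)}\longrightarrow0\quad\text{as }\alpha\to0 .
$$
On the complementary event, the left side is at most $2\varepsilon^2(1+\|\phi_k\|^2)$. Thus $J_k\triangleq\|z_k\|^2+\|\tilde\theta_k\|^2$ satisfies, for all $k>p$,
$$
J_k\le4\varepsilon^2\sum_{i=1}^pJ_{k-i}+4\varepsilon^2(1+\|\omega_k\|^2)+\kappa_\alpha\bigl(U_k+(1+\|\omega_k\|^2)^2\bigr).
$$
Each $J_k$ is integrable by (12), and $4p\varepsilon^2\le\frac12$. By (24), both $\limsup_k\mathbb EJ_k$ and the almost sure upper limit of the time averages of $J_k$ are at most
$$
8\varepsilon^2(1+p\operatorname{tr}\Sigma)+C'\kappa_\alpha .
$$
This is at most $\chi$ after reducing $\bar\nu$. Finally, $y_{k+1}-w_{k+1}=z_k$ and $\mathbb E\|y_{k+1}\|^2=\operatorname{tr}\Sigma+\mathbb E\|z_k\|^2$, which gives all three claims. ∎

## V. Conclusion

Adam does not share the self-tuning property of the stochastic gradient and least squares algorithms. For first-order plants of dimension at least two, no choice of hyperparameters gives a finite average cost, and projection is not a general remedy. The failure comes from normalizing the coordinates separately. With one shared second moment, the same recursion can be tuned to be stable and nearly optimal, for any momentum parameter and also under slow drift.

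Our results concern constant stepsizes, a known input gain and Gaussian noise. The locked oscillation and the trap persist under small or zero noise, but we used Gaussian tails to reach them from arbitrary initial data. It remains open whether Theorem 1 holds for bounded noise, for decreasing stepsizes, or for unprojected scalar plants of higher order. It also remains open whether Theorem 3 extends to minimum-phase plants with unknown input gain.

## References

[1] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," in *Proc. ICLR*, 2015.

[2] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *Proc. ICLR*, 2018.

[3] R. Wang and D. Klabjan, "Divergence results and convergence of a variance reduced version of ADAM," arXiv preprint, 2022.

[4] S. Heilman and S. Mohanty, "On the convergence of Adam, revisited," arXiv:2607.03519, 2026.

[5] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun, "Adam converges without any modification on update rules," arXiv:2603.02092, 2026.

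[6] S. Dereich, T. Do, and A. Jentzen, "Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method," arXiv:2603.18899, 2026.

[7] X. Zheng, Y. Jin, and L. Guo, "Analysis of Adam algorithms for stochastic dynamic systems," arXiv:2606.28879, 2026.

[8] S. Sahu, A. Sarkar, C. J. Hogan, and M. T. Wells, "Adapt or forget: Provable tradeoffs between Adam and SGD in nonstationary optimization," arXiv:2605.04269, 2026.

[9] K. J. Åström and B. Wittenmark, "On self tuning regulators," *Automatica*, vol. 9, pp. 185–199, 1973.

[10] G. C. Goodwin, P. J. Ramadge, and P. E. Caines, "Discrete time stochastic adaptive control," *SIAM J. Control Optim.*, vol. 19, pp. 829–853, 1981.

[11] L. Guo and H.-F. Chen, "The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers," *IEEE Trans. Autom. Control*, vol. 36, pp. 802–812, 1991.

[12] L. Guo, "On adaptive stabilization of time-varying stochastic systems," *SIAM J. Control Optim.*, vol. 28, pp. 1432–1451, 1990.

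[13] Y. Liu, X. Zheng, Z. Liu, and L. Guo, "Gradient-based adaptive prediction and control for nonlinear dynamical systems," arXiv:2602.11899, 2026.

[14] L. Balles and P. Hennig, "Dissecting Adam: The sign, magnitude and variance of stochastic gradients," in *Proc. ICML*, 2018.

[15] S. Dasgupta and C. R. Johnson, Jr., "Some comments on the behavior of sign-sign adaptive identifiers," *Syst. Control Lett.*, vol. 7, pp. 75–82, 1986.

[16] W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, Jr., and R. R. Bitmead, "Excitation conditions for signed regressor least mean squares adaptation," *IEEE Trans. Circuits Syst.*, vol. 35, pp. 613–624, 1988.

[17] S. Dasgupta, C. R. Johnson, Jr., and A. M. Baksho, "Characterizing persistent excitation for the sign-sign equation error identifier," *Automatica*, vol. 29, pp. 1473–1489, 1993.

[18] R. Ward, X. Wu, and L. Bottou, "AdaGrad stepsizes: Sharp convergence over nonconvex landscapes," in *Proc. ICML*, 2019.

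[19] Y. Zhang et al., "Adam-mini: Use fewer learning rates to gain more," arXiv:2406.16793, 2024.

[20] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.
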